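# Reasoning about Independence in Averaged Relational Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relational *d*-separation is a statement about sets of random variables, but it is tested by regression on a table in which each set is replaced by its average. We ask which independencies of a linear relational model survive this replacement. We introduce *a-separation*, a criterion on a new lifted representation, the *averaging graph*. The criterion is sound for all schemas. For many-to-many schemas, it is complete when error variances may differ among items, and it is decidable in polynomial time when dependencies are simple. For tied variances and a single relationship, we show that a connected skeleton preserves every relational *d*-separation if and only if it is distance-biregular. On any other connected skeleton, some *d*-separated pair can have partial correlation arbitrarily close to one.

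## 1. Introduction

Relational *d*-separation (Maier, Marazopoulou, and Jensen, 2013; hereafter MMJ) identifies conditional independencies that a relational model entails on every skeleton. Its variables are sets, such as the competences of an employee's co-workers. To use such a variable in a regression, an analyst typically replaces it by its average. In this paper, we ask which relational *d*-separations remain true of the averages. We work in a setting favorable to averaging, the one simulated by MMJ, where every attribute is a linear function of the averages of its parents.

This paper contributes the following:

- A lifted representation of averaged variables, with a separation criterion that is sound for every schema (Sections 5.1 and 5.2)
- A proof that the criterion is complete for many-to-many schemas, with arbitrary relational paths and item-specific error variances (Section 5.2)
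- A polynomial-time algorithm for those schemas when dependencies are simple, with no hop threshold (Section 5.3)
- A classification of the connected skeletons of a single relationship on which all relational *d*-separations survive under tied variances (Section 6)

### 1.1 From Ground Graphs to Tables

A relational model and a skeleton determine a Bayesian network, the ground graph. MMJ summarize all ground graphs by an abstract ground graph whose nodes are relational variables. It is tempting to read that summary as a Bayesian network over the columns of the table. However, the average of a set of children depends on a *weighted* average of their parents, and the weights come from the skeleton. The table holds only the unweighted average, so conditioning on that column need not block the dependence.

### 1.2 Why the Question Is Useful

Constraint-based learners such as RCD (Maier, Marazopoulou, Arbour, and Jensen, 2013) treat the outcome of a statistical test as the answer to a *d*-separation query. In the simulations of MMJ, 14.9% of the *d*-separated queries were significant in more than one trial, and 2.2% had an average effect size above 0.01. They traced some of these cases to an interaction between aggregation and degree that makes the rows differently distributed. We show that the discrepancy can occur even with constant degrees and identically distributed rows, and we determine where it cannot occur.

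## 2. Example

In the organization domain of MMJ, employees develop products and business units fund them. Let a product's success be the average competence of its developers plus an error. Let a unit's revenue be the average success of its products plus an error. All competences and errors are independent standard normal variables. From the perspective of an employee, consider:

- $X$, her competence;
- $Y$, the revenue of the units funding her products;
- $Z_1$, the success of her products;
- $Z_2$, the competence of her co-workers.

The central example of MMJ is that $\{Z_1,Z_2\}$ *d*-separates $X$ from $Y$.

Take four employees with competences $C_1,\dots,C_4$ and one unit that funds six products, with teams
$$\{1,2\},\ \{1,2\},\ \{3,4\},\ \{3,4\},\ \{2,3\},\ \{4,1\}.$$
Every employee has three products and two co-workers. Symmetries of the skeleton carry any employee to any other, so the rows are identically distributed. The row of employee 1 is
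$$\bar X=C_1,\qquad \bar Z_2=\tfrac12(C_2+C_4),$$
$$\bar Z_1=\tfrac12C_1+\tfrac12\bar Z_2+\tfrac1{12}(C_2-C_4)+e_3,\qquad \bar Y=\tfrac14(C_1+C_3)+\tfrac12\bar Z_2+e_6+e'.$$
Here $e_3$ is the mean error of her three products, $e_6$ is the mean error of all six, and $e'$ is the error in revenue.

After $\bar Z_2$ is regressed out, $\bar Z_1$ has variance $43/72$, covariance $1/2$ with $\bar X$, and covariance $21/72$ with $\bar Y$. Hence
$$\operatorname{Cov}(\bar X,\bar Y\mid \bar Z_1,\bar Z_2)=\frac14-\frac12\cdot\frac{21}{43}=\frac1{172}\neq0 .$$
The cause is the contrast $C_2-C_4$, which affects $\bar Z_1$ but is missing from the table. On many independent copies of this organization, the fitted coefficient of $\bar X$ converges to a nonzero value. More data would lead the analyst to reject the correct model.

## 3. Semantics and Alternatives

Our formulation rests on two choices.

(1) *Pooled rows*: A regression fits one set of coefficients to all base items. We therefore study the partial covariance in a uniformly random row. Barring collinearity, it vanishes exactly when the population regression coefficient does.

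(2) *All skeletons*: As with relational *d*-separation, a criterion should certify a query only if the conclusion holds for every skeleton and parameter value.

One could instead fix the skeleton and ask whether every relational *d*-separation survives on it. Section 6 answers that question.

## 4. Concepts of Averaged Relational Data

We recall the formalism of MMJ. A *schema* lists item classes (entity and relationship classes), their attributes, and cardinality constraints. A *skeleton* $\sigma$ is a finite instance of the schema, and $\sigma(E)$ denotes its items of class $E$.

A *relational path* $P$ is an admissible alternating sequence of entity and relationship classes. It is *trivial* if it consists of one class. A traversal of $P$ from an item $u$ starts with the layer $\{u\}$. Each later layer contains the items of the next class that are adjacent to the previous layer and lie in no earlier layer. This exclusion is called *bridge burning*. The last layer is the *terminal set* $P|_u$, and we write $n_P(u)$ for its size.

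A *relational variable* $P.T$ pairs a path with an attribute of its last class. Its instance at $b$ is $P.T|_b=\{i.T: i\in P|_b\}$. A *dependency* $P.S\to T$ creates ground edges $i.S\to u.T$ for all $i\in P|_u$, and it is *intrinsic* if $P$ is trivial. We assume that the dependencies form an acyclic graph on the attributes.

A *query* $(X,Y,\mathbf Z)$ consists of distinct relational variables whose paths begin at a common class $B$, the *perspective*. It is a *relational d-separation* if $\mathbf Z|_b$ *d*-separates $X|_b$ from $Y|_b$ in the ground graph of every skeleton, for every $b\in\sigma(B)$. Members of $\mathbf Z|_b$ are removed from the other two sets.

**Definition 4.1 (Binary and many-to-many schemas).** A schema is *binary* if each relationship class joins two distinct entity classes, and attributes and perspectives belong to entity classes. A binary schema is *many-to-many* if every cardinality is MANY.

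A skeleton of a binary schema is a graph on the entities, with *links* labeled by relationship classes. The *length* of $P=[E_0,R_1,E_1,\dots,R_k,E_k]$ is $k$. Traversals need only track entities, because a burned link always leads to a burned entity.

**Definition 4.2 (Linear averaging model).** The *averaging matrix* $A_P$ has entry $A_P(u,i)=1/n_P(u)$ if $i\in P|_u$, and $0$ otherwise. Regard each attribute as a random vector indexed by items. A *linear averaging model* sets
$$T=\sum_{D=(P.S\to T)}\beta_D\,A_P\,S+\varepsilon_T .$$
The entries of the error vectors have mean zero, are mutually uncorrelated, and have variances $\omega_{i.T}>0$. The model is *tied* if $\omega_{i.T}$ depends only on $T$.

An empty terminal set thus has average zero. The models simulated by MMJ are tied.

**Definition 4.3 (Survival).** The *column* of $q=P.T$ is $\bar q=A_PT$. Columns have the inner product $\langle U,V\rangle=\mathbb E[U^{\top}V]/|\sigma(B)|$. The *partial covariance* of a query is the inner product of the residuals of $\bar X$ and $\bar Y$ after projection onto the columns of $\mathbf Z$. The query *survives* for a given skeleton and model if its partial covariance is zero.

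## 5. Averaged Separation

### 5.1 Abstracting over All Tables

Columns do not satisfy a closed system of equations, but averages of averages do. A *word* is a sequence $w=(P_1,\dots,P_r)$ of nontrivial paths, called its *letters*. The first letter begins at $B$, and each later letter begins at the class where the previous one ends. Put $A_w=A_{P_1}\cdots A_{P_r}$, with $A_\varnothing=I$. We write $wP$ for $w$ with $P$ appended, and set $wP=w$ when $P$ is trivial. Then
$$A_wT=\sum_{D=(P.S\to T)}\beta_D\,A_{wP}\,S+A_w\varepsilon_T. \tag{1}$$

**Definition 5.1 (Averaging graph).** The *averaging graph* has a node $w.T$ for every word $w$ and attribute $T$ of its last class. It has an edge $wP.S\to w.T$ for every dependency $P.S\to T$. Two words $w,w'$ *overlap* if $A_w(b,i)A_{w'}(b,i)>0$ for some skeleton and some items $b,i$.

Relational variables are the nodes whose words have at most one letter. Every node has finitely many ancestors.

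**Definition 5.2 (*a*-separation).** Fix a query, and let $q,r\in\{X,Y\}\cup\mathbf Z$.

1. A *source* of $q$ is a node with a directed path to $q$, possibly of length zero, on which no node other than $q$ belongs to $\mathbf Z$.
2. The variables $q$ and $r$ are *coupled* if they have respective sources $w.T$ and $w'.T$ with the same attribute and overlapping words.
3. The query is *a-separated* if there is no sequence $X=q_0,q_1,\dots,q_m=Y$ with interior terms in $\mathbf Z$ and consecutive terms coupled.

This adapts *m*-separation (Richardson, 2003), with overlaps in the role of bidirected edges.

**Example 5.1.** Abbreviate the paths of Section 2 by their entity classes $E$ (employee), $P$ (product), and $U$ (unit). The averaging graph contains
$$(EPU,UP,PE).\mathit{Competence}\to(EPU,UP).\mathit{Success}\to(EPU).\mathit{Revenue}.$$
The middle node is not the conditioned node $(EP).\mathit{Success}$. The first word overlaps $\varnothing$, since it can return to the base employee. Thus $X$ and $Y$ are coupled. □

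### 5.2 Proof of Correctness

For a source $s$ of $q$, let $c_q(s)$ be the sum, over the paths allowed in Definition 5.2, of the products of their coefficients $\beta_D$. Define
$$q^\circ=\sum_{\text{sources }w.T}c_q(w.T)\,A_w\varepsilon_T,\qquad G^{\sigma,i}(w,w')=\sum_{b\in\sigma(B)}A_w(b,i)\,A_{w'}(b,i).$$

**Lemma 5.1.** *Replacing every $\bar q$ by $q^\circ$ leaves the partial covariance unchanged. Moreover, $\Sigma_{qr}:=|\sigma(B)|\,\langle q^\circ,r^\circ\rangle$ satisfies*
$$\Sigma_{qr}=\sum_T\sum_{w,w'}c_q(w.T)\,c_r(w'.T)\sum_i\omega_{i.T}\,G^{\sigma,i}(w,w'). \tag{2}$$

**Proof.** Expand $\bar q$ repeatedly by (1), stopping at any proper ancestor that belongs to $\mathbf Z$. This writes $\bar q-q^\circ$ as a combination of the columns of such ancestors. By acyclicity, the $z^\circ$ and the $\bar z$ for $z\in\mathbf Z$ span the same space, and that space contains $\bar X-X^\circ$ and $\bar Y-Y^\circ$. So the residuals are unchanged. Equation (2) holds because the errors are uncorrelated. ∎

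**Theorem 5.1 (Soundness).** *For any schema, an a-separated query survives for every skeleton and every linear averaging model with the given dependencies.*

**Proof.** Let $\mathbf Z_1$ contain the members of $\mathbf Z$ reachable from $X$ by successive couplings through $\mathbf Z$, and let $\mathbf Z_2=\mathbf Z\setminus\mathbf Z_1$. No member of $\{X\}\cup\mathbf Z_1$ is coupled to a member of $\{Y\}\cup\mathbf Z_2$. By (2), the vectors $q^\circ$ of the two groups span orthogonal spaces. The residual of $X^\circ$ lies in the first space, and that of $Y^\circ$ lies in the second. ∎

Definitions 4.3 and 5.2 and this proof apply unchanged to queries made of arbitrary nodes $w.T$, with columns $A_wT$.

**Corollary 5.1.** *Let $Y=w.T$, and let $\mathbf Z$ contain all parents of $Y$ in the averaging graph. Suppose that no member of $\{X\}\cup\mathbf Z$ has an attribute that is a proper descendant of $T$, and that no member with attribute $T$ has a word overlapping $w$. Then the query always survives.*

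**Proof.** The only source of $Y$ is $Y$ itself, so it is coupled to no other variable of the query. ∎

When $w=\varnothing$ and the query consists of relational variables, bridge burning makes the overlap condition automatic. Hence averages can safely be used to screen an attribute of the base item from its non-descendants by conditioning on its parents.

**Example 5.2.** The test of Section 2 is repaired by conditioning on the single column $(EPU,UP).\mathit{Success}$. This column averages success within each unit and then averages over the employee's units. □

For the converse, we cannot choose the covariances of the errors $A_w\varepsilon_T$ freely. They must come from a skeleton, in which the terminal sets of different paths constrain one another. The next lemma supplies the freedom we need.

**Lemma 5.2 (Isolation).** *Let the schema be many-to-many, and let $\mathcal W$ be a finite set of words ending at a class $E$. If $w_0\in\mathcal W$ has at most one letter, then the $\mathcal W\times\mathcal W$ matrix with a $1$ at $(w_0,w_0)$ and zeros elsewhere is a linear combination of matrices $G^{\sigma,i}$.*

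**Proof.** See Appendix A.

**Theorem 5.2 (Completeness).** *Let the schema be many-to-many, and consider a query of relational variables that is not a-separated. There is a skeleton on which, for every choice of positive coefficients, the partial covariance is nonzero for Lebesgue-almost every choice of variances $(\omega_{i.T})$.*

**Proof.** For each attribute $T$, let $\mathcal W_T$ contain the words $w$ for which $w.T$ is a source of some query variable. Let $\sigma$ be the disjoint union of finitely many skeletons: a witness for each overlap within each $\mathcal W_T$, and the skeletons given by Lemma 5.2 for each member of $\mathbf Z$. The matrix $G^{\sigma,i}$ depends only on the component containing $i$.

Equation (2) defines a linear function $\Sigma(\omega)$ for all real vectors $\omega$. Let $M=\Sigma(\mathbf 1)$. Its entries are nonnegative, and they are positive at coupled pairs.

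By Lemma 5.2, there is a real vector $\omega'$ such that, for every $T$, the matrix $\sum_i\omega'_{i.T}G^{\sigma,i}$ is the diagonal indicator of the words $w$ with $w.T\in\mathbf Z$. A member of $\mathbf Z$ is a source only of itself, with coefficient $1$. Therefore $\Sigma(\mathbf 1+\tau\omega')$ is $M$ with $\tau$ added to the diagonal entries indexed by $\mathbf Z$. For large $\tau$, its Schur complement at $(X,Y)$ is
$$M_{XY}-M_{X\mathbf Z}(M_{\mathbf{ZZ}}+\tau I)^{-1}M_{\mathbf ZY}
=M_{XY}+\sum_{r\ge1}(-\tau)^{-r}M_{X\mathbf Z}M_{\mathbf{ZZ}}^{\,r-1}M_{\mathbf ZY}.$$
A sequence of couplings with $r$ interior terms makes the coefficient of $(-\tau)^{-r}$ positive. So the series is not identically zero.

The Schur complement of $\Sigma(\omega)$ is thus a nonzero rational function of $\omega$. It is defined and nonzero for almost every positive $\omega$, where it equals $|\sigma(B)|$ times the partial covariance. ∎

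In particular, the variances that break the query can be taken arbitrarily close to tied ones. The next result shows that our criterion selects a subset of the relational *d*-separations.

**Theorem 5.3.** *Every a-separated query of relational variables is a relational d-separation.*

**Proof.** Suppose a ground path *d*-connects $X|_b$ to $Y|_b$ given $\mathbf Z|_b$. Extend each collider to a nearest descendant in $\mathbf Z|_b$. This gives ground nodes $g_0\in X|_b$, $g_1,\dots,g_{m-1}\in\mathbf Z|_b$, and $g_m\in Y|_b$. Consecutive nodes have a common ancestor, along directed paths that avoid $\mathbf Z|_b$ except at their final nodes.

Choose a query variable $q_j$ containing $g_j$, with $q_0=X$, $q_m=Y$, and the rest in $\mathbf Z$. Following the dependencies backward from $g_j$ lifts each directed path to a path into $q_j$ in the averaging graph. A ground node $i.T$ lifts to some $w.T$ with $A_w(b,i)>0$. If $w.T\in\mathbf Z$, then $i.T\in\mathbf Z|_b$, so the lifted path avoids $\mathbf Z$ before its final node. Each common ancestor therefore gives overlapping sources, and the query is not *a*-separated. ∎

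### 5.3 Answering Queries

A query variable can have exponentially many sources, and overlap quantifies over all skeletons. Neither is an obstacle when the dependencies are *simple* in the sense of MMJ, meaning that their paths repeat no class.

**Theorem 5.4.** *For many-to-many schemas and simple dependencies, a-separation of a query of arbitrary relational variables is decidable in time polynomial in the schema, the model, and the query.*

**Proof.** See Appendix A.

## 6. Only Highly Regular Skeletons Preserve Every *d*-Separation

We now fix the skeleton and consider tied models. Write $\bar q_b$ for the entry of $\bar q$ in row $b$.

**Lemma 6.1.** *A relational d-separation survives if:*

1. *the query variables have the same covariance matrix in every row; and*
2. *for every $b$, every query variable $q$, and every $z\in\mathbf Z$, the covariance $\operatorname{Cov}(\bar q_b,g)$ is the same for all $g\in z|_b$.*

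**Proof.** Regress $\bar X_b$ on the entries $\bar z_b$. By condition 2, the residual has equal covariance with all members of $z|_b$. It is uncorrelated with their average, so it is uncorrelated with each of them. It is therefore also the residual of $\bar X_b$ on the full set $\mathbf Z|_b$. The same holds for $\bar Y_b$.

These two residuals are uncorrelated, by soundness of *d*-separation (Verma and Pearl, 1988) applied to the Gaussian model with the same covariances. By condition 1, pooling the rows changes nothing. ∎

For two entity classes joined by one relationship, a skeleton is a bipartite graph. The terminal set of the path of length $k$ from $u$ is the sphere $\Gamma_k(u)$ of items at distance $k$.

**Definition 6.1 (Distance-biregular graph; Godsil and Shawe-Taylor, 1987).** A connected bipartite graph is *distance-biregular* if, for $v\in\Gamma_k(u)$, the numbers of neighbors of $v$ in $\Gamma_{k-1}(u)$ and in $\Gamma_{k+1}(u)$ depend only on $k$ and the class of $u$.

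Examples include complete bipartite graphs, even cycles, hypercubes, and incidence graphs of projective planes.

**Theorem 6.1.** *Let $\sigma$ be a connected skeleton, with at least one link, for two entity classes and one many-to-many relationship.*

*(a) If $\sigma$ is distance-biregular, every relational d-separation of every tied model survives on $\sigma$, from either perspective.*

*(b) Otherwise, there is a model structure with four attributes and a relational d-separation whose partial correlation on $\sigma$ is arbitrarily close to $1$ for suitable tied parameters. The variable $Y$ has a trivial path, as in the tests of MMJ.*

**Proof.** We regard all matrices as indexed by all entities, padding with zeros.

**(a)** Let $N$ be the adjacency matrix. Let $N_{E,k}$ indicate the pairs $(u,v)$ with $u\in\sigma(E)$ and $v\in\Gamma_k(u)$, and let $\mathfrak A$ be the span of these matrices over both classes and all $k$.

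By Definition 6.1, $N_{E,k}N$ is a combination of $N_{E,k-1}$ and $N_{E,k+1}$, with a positive coefficient on the latter whenever it is nonzero. It follows that $\mathfrak A$ is the algebra generated by $N$ and the two matrices $N_{E,0}$. In particular, it is closed under transposition.

Counting links between consecutive spheres shows that $|\Gamma_k(u)|$ depends only on $k$ and the class of $u$. So every $A_P$ belongs to $\mathfrak A$. Tied error covariances are multiples of $N_{E,0}$. Hence the cross-covariance matrix of any two columns or attribute vectors belongs to $\mathfrak A$.

Each matrix in $\mathfrak A$ has constant diagonal on each class, and its row $b$ is constant on each sphere around $b$. These facts give the two conditions of Lemma 6.1.

**(b)** Fix a perspective $E$ and $k\ge1$. Let $P_j$ be the path of length $j$ from $E$, and put $A_j=A_{P_j}$. Let $H$ be the transition matrix of the simple random walk on $\sigma$.

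Place attributes $T,T'$ on the last class of $P_k$, an attribute $S$ on the other class, and an attribute $U$ on $E$. Let $T$ and $T'$ each depend on $S$ across one link, and add the dependency $P_k.T\to U$. Consider
$$X=P_k.T',\qquad Y=[E].U,\qquad \mathbf Z=\{P_{k-1}.S,\ P_{k+1}.S\}.$$
This is a relational *d*-separation, since every ground neighbor of a member of $X|_b$ is a parentless node in $\mathbf Z|_b$.

Set all coefficients to $1$, give $S$ variance $1$, and give the other errors variance $\eta$. Let $R$ be the component of $A_kH$ orthogonal to $A_{k-1}$ and $A_{k+1}$ in the trace inner product. The residuals of $\bar X$ and $\bar Y$ are
$$RS+A_k\varepsilon_{T'}\qquad\text{and}\qquad RS+A_k\varepsilon_T+\varepsilon_U .$$
If $R\ne0$, their correlation tends to $1$ as $\eta\to0$.

It remains to show that $\sigma$ is distance-biregular if $R=0$ for both perspectives and all $k\ge1$. In that case there are scalars $x_k,y_k$, depending also on $E$, with
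$$A_kH=x_kA_{k-1}+y_kA_{k+1}. \tag{3}$$
Fix $b$. By (3) and $A_0H=A_1$, the span of the uniform distributions on spheres around $b$ is invariant under the walk. It contains the point mass at $b$, and hence the limit of the walk's time averages. That limit is proportional to degree. So degree is constant on every sphere around every item. In particular, items with a common neighbor have equal degree, and connectivity makes degree constant on each class.

Let $d_k$ be the degree on the last class of $P_k$. For $v\in\Gamma_{k+1}(b)$, entry $(b,v)$ of (3) says that $v$ has
$$y_kd_k\,|\Gamma_k(b)|\,/\,|\Gamma_{k+1}(b)|$$
neighbors in $\Gamma_k(b)$. Thus the number of inward neighbors is constant on each sphere; on $\Gamma_1(b)$ it equals $1$. Call this number $\gamma_k(b)$ on a nonempty sphere $\Gamma_k(b)$.

Summing row $b$ of (3) over $\Gamma_{k-1}(b)$ gives $\gamma_k(b)=d_kx_k$, which depends only on $k$ and $E$. So does the number $d_k-\gamma_k(b)$ of outward neighbors. ∎

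For an individual query, a local condition suffices, and it applies to every binary schema.

**Theorem 6.2.** *Consider a relational d-separation over a binary schema. Let $\rho$ be the largest total length of a word among the query variables and their ancestors. Suppose that items of the same class have equally many links of each relationship class, and that $\sigma$ has no cycle of at most $2\rho+1$ links. Then the query survives on $\sigma$ for every tied model.*

**Proof.** The ball of radius $\rho$ around $b$ determines the covariances of the instances of the query variables. It is a tree whose isomorphism type does not depend on $b$. A terminal set $P|_b$ consists of the vertices whose class sequence from $b$ is $P$. The class-preserving automorphisms that fix $b$ act transitively on this set and preserve those covariances. Lemma 6.1 applies. ∎

## 7. Model Assumptions and Related Work

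*Error variances*: Theorem 5.2 needs item-specific variances. To see this, let $S\to T$ be intrinsic on $B$, and let $U$ depend on $T$ across one link. Take $X=[B].S$ and $\mathbf Z=\{[B].T\}$, and let $Y$ be the attribute $U$ of neighboring items. This query is not *a*-separated. Yet under tying, the regression of $S$ on $T$ has the same slope for every item, and its residual is uncorrelated with all values of $T$ and $U$. The query then always survives. For tied models, our criterion is thus sound but not complete, and we do not have a complete one. Boege et al. (2024) find a related distinction for Gaussian DAGs, where sharing both coefficients and variances can force additional independencies.

*Cardinalities and empty sets*: Soundness allows ONE cardinalities, relationship attributes, and any deletion of rows that depends only on the skeleton. For the last, restrict the sum defining $G^{\sigma,i}$. We do not claim completeness in these cases.

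*Aggregation*: Chu et al. (2003) and Luo et al. (2026) study when conditional independence passes from individual cells to bulk measurements, with linearity as the principal positive case. Our example shows that linearity does not suffice when a skeleton connects the units. Rubenstein et al. (2017) obtain exact averaged versions of linear models under a balance condition on the coefficients. Theorem 6.1(a) is in the same spirit.

*Relational tests*: Jensen et al. (2003) identified the bias that degree disparity causes in aggregates. Lee and Honavar (2019) study when tests designed for IID data can answer relational queries, which is the closest precedent for Corollary 5.1. We know of no earlier necessary and sufficient condition, on queries or on skeletons, for survival under averaging. Our results concern population coefficients, and valid standard errors for dependent rows remain a separate problem.

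*Lifted representations*: Lee and Honavar (2015) showed that abstract ground graphs are not complete for relational *d*-separation. We use only the definition in terms of ground graphs. Negro et al. (2025) use mixed graphs for latent attributes, whereas our correlated errors arise with every attribute observed.

*Techniques*: Theorem 5.1 follows the standard reasoning for path diagrams with correlated errors (Spirtes et al., 1998; Koster, 1999). Products of averaging matrices are familiar from work on peer effects (Bramoullé et al., 2009). Trace inner products of distance matrices are a standard tool for distance-regularity (Fiol and Garriga, 1997). The construction for Theorem 5.4 is a form of type elimination (Pratt, 1979).

## 8. Discussion

A relational model and its table of averages have different independence structures, even when the model itself is linear in averages. For a single relationship and a connected skeleton, all relational *d*-separations carry over to the table only in the distance-biregular case. Equal degrees and identically distributed rows are not enough.

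The averaging graph tells an analyst which regressions can be trusted without examining the skeleton. Conditioning on the parents of a base attribute is safe under Corollary 5.1, while other valid separating sets may fail. The graph also suggests new columns, the nested averages, which restore independencies such as the one in Section 2. Complete criteria for tied variances and for ONE cardinalities remain open.

## Appendix A. Proofs

**Lemma 5.2.** *For a many-to-many schema and a word $w_0\in\mathcal W$ with at most one letter, the matrix unit at $(w_0,w_0)$ lies in the span of the matrices $G^{\sigma,i}$.*

**Proof.** Call a real matrix $a$ a *relation* if $\sum_{w,w'}a(w,w')G^{\sigma,i}(w,w')=0$ for all $\sigma$ and $i$. By linear duality, it suffices to show that every relation has $a(w_0,w_0)=0$.

Given arbitrary real weights $\lambda_P(u)$, define $G^{\sigma,i,\lambda}$ by replacing each factor $1/n_P(u)$ in the averaging matrices by $\lambda_P(u)$. We first prove:

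> **Claim.** Every relation also annihilates every $G^{\sigma,i,\lambda}$.

Let $r$ be the largest total number of letters in a pair $(w,w')$ with $a(w,w')\neq0$. Let $a_r$ be the restriction of $a$ to pairs with exactly $r$ letters. It suffices to show that $a_r$ annihilates all weighted matrices. Indeed, $a_r$ is then itself a relation, so $a-a_r$ is a relation and induction applies. The case $r=0$ involves no weights.

So let $r\geq1$, and fix $\sigma$ and $i$. Let $K$ bound the lengths of the letters in $\mathcal W$, and let $\mathcal P$ be the set of paths of lengths $1,\dots,K$. Choose an integer $N$ with $N^k>(N+1)^{k-1}$ for $1\le k\le K$.

*Step 1: Attach trees.* For each entity class and each $t\in\{N,N+1\}^{\mathcal P}$, build a tree of depth $2K$ with a root of that class. Consider a vertex of depth less than $2K$ whose class sequence from the root is $Q$. For each one-link extension $Q'$ of $Q$, give it $t_{Q'}$ children with sequence $Q'$, where $t_{Q'}=N$ if $Q'$ is longer than $K$.

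The number of vertices with sequence $Q\in\mathcal P$ is
$$\pi_t(Q)=\prod_{Q'\text{ a nontrivial prefix of }Q}t_{Q'} .$$
These are distinct squarefree monomials in $t$, so they are linearly independent as functions on $\{N,N+1\}^{\mathcal P}$.

At each entity $u$ of $\sigma$, attach $m_{u,t}$ copies of the tree with parameter $t$ by identifying their roots with $u$. The result $\sigma(m)$ is a skeleton, because all cardinalities are MANY. Call the entities of $\sigma$ *old* and the others *new*. Put $M_Q(u)=\sum_tm_{u,t}\pi_t(Q)$. By linear independence, the map $m\mapsto(M_Q(u))_{u,Q}$ is surjective over the reals.

*Step 2: Terminal sets of old items.* Let $P\in\mathcal P$ have length $k$, and let $P^{>j}$ be the part of $P$ that remains after $j$ links. A traversal from an old item $u$ meets the old items in the same layers $L_j$ as it does in $\sigma$. It enters a tree only when it reaches the root, and then moves only downward. Hence, in $\sigma(m)$,
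$$n_P(u)=|L_k|+M_P(u)+\sum_{j=1}^{k-1}\sum_{v\in L_j}M_{P^{>j}}(v).$$
This system is unitriangular when ordered by path length. So the affine map from $m$ to the numbers $n_P(u)$, for old $u$ and $P\in\mathcal P$, is surjective over the reals.

*Step 3: Terminal sets of new items.* Let $v$ have depth $d\ge1$ in a tree with parameter $t$ attached at $u$. If the traversal of $P$ from $v$ does not reach $u$ before its last step, then $n_P(v)$ does not depend on $m$.

Otherwise it reaches $u$ at step $d<k$. Outside this tree, it then agrees with the traversal of $P^{>d}$ from $u$. If $h$ is the number of its terminal items inside the tree, then
$$n_P(v)=h-\pi_t(P^{>d})+n_{P^{>d}}(u).$$
The descendants of $v$ alone give $h\ge N^k$, since $d+k<2K$. Also, $\pi_t(P^{>d})\le(N+1)^{k-1}$. So $n_P(v)$ equals a positive constant plus $n_{P^{>d}}(u)$.

*Step 4: Extract the leading pole.* The entry $G^{\sigma(m),i}(w,w')$ is a sum over pairs of item sequences from a common base item to $i$, one following the letters of $w$ and the other those of $w'$. A step along $P$ from $v$ contributes the factor $1/n_P(v)$.

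Group these pairs into orbits under permutations of identical trees attached at the same item. Once all entries of $m$ are large, the list of orbits is fixed. The size of each orbit is a product of falling factorials in $m$. Its weight is a product of reciprocals of the affine functions in Steps 2 and 3. Therefore
$$F(m)=\sum_{w,w'}a(w,w')\,G^{\sigma(m),i}(w,w')$$
is given by a rational function of $m$. It vanishes at all sufficiently large integer points, so it vanishes identically.

Let all weights $\lambda_P(u)$ be nonzero. By Step 2, there is a real vector $m(\delta)$, affine in $\delta$, with $n_P(u)=\delta/\lambda_P(u)$ for every old $u$ and $P\in\mathcal P$. This vector need not describe a skeleton, since we only substitute it into the rational identity.

As $\delta\to0$, the orbit sizes remain bounded. By Step 3, so do the factors for steps from new items. A step from an old item contributes $\lambda_P(u)/\delta$.

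A term therefore contributes to $\lim\delta^rF(m(\delta))$ only if it has $r$ steps, all from old items. Since $i$ is old, all items of such a term are old, and its orbit has size one. Thus
$$0=\lim_{\delta\to0}\delta^rF(m(\delta))=\sum_{w,w'}a_r(w,w')\,G^{\sigma,i,\lambda}(w,w').$$
By continuity, this also holds when some weights are zero. The claim follows.

*Step 5: Choose the weights.* If $\varnothing\in\mathcal W$, a skeleton consisting of one isolated item shows that $a(\varnothing,\varnothing)=0$.

If $w_0=(P)$, let $\sigma$ be a single chain of distinct entities that follows $P$ from $b$ to $i$. Set $\lambda_P(b)=1$ and all other weights to zero. The matrix $G^{\sigma,i,\lambda}$ has a $1$ at $(w_0,w_0)$, a $1$ at $(\varnothing,\varnothing)$ if that index is present, and zeros elsewhere. By the claim, $a(w_0,w_0)=0$. ∎

**Theorem 5.4.** *For many-to-many schemas and simple dependencies, a-separation of a query of relational variables is decidable in polynomial time.*

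**Proof.** It suffices to decide whether two query variables are coupled, since the rest is graph search.

Call a node *short* if its word has at most one letter. The short sources of a query variable use only paths from the query or the model, and they can be listed by graph search. Longer nodes never belong to $\mathbf Z$. So the remaining sources are exactly the nodes with a directed path to a one-letter source whose last edge is not intrinsic.

Given a skeleton and a base item $b$, define the *footprint* of a short node $P.T$ as follows. It contains $P.T|_b$. If $P$ is nontrivial, it also contains every ground node with a directed path into $P.T|_b$ whose last edge is not intrinsic. Two query variables are then coupled exactly when they have short sources $P.T$ and $P'.T'$ whose footprints meet for some $(\sigma,b)$. We construct one skeleton of polynomial size that decides this for given $P,P'$.

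For $P=[E_0,R_1,\dots,R_k,E_k]$, label each entity by its layer in the traversal from $b$, or by $\infty$ if it is not reached. By induction on the layers, this is the unique labeling with values in $\{0,\dots,k,\infty\}$ such that:

1. $b$ is the only entity with label $0$;
2. an entity with label $j\in\{1,\dots,k\}$ has class $E_j$ and an $R_j$-link to an entity with label $j-1$;
3. for $j\in\{1,\dots,k\}$, every $R_j$-neighbor of an entity with label $j-1$ has label at most $j$.

Form a skeleton whose entities are the triples $(E,j,j')$ consisting of a class, a label for $P$, and a label for $P'$. The only triple allowed to contain a zero is $b^*=(B,0,0)$. Insert every link that the schema permits and that respects condition 3 for both labelings. Then repeatedly delete entities that violate condition 2 for either labeling. The result $\sigma^*$ satisfies all three conditions, so its labels are the true layers from $b^*$.

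Given any $(\sigma,b)$, map each entity to its class and its two labels. This map preserves links by condition 3. No entity in its image is ever deleted, because condition 2 is witnessed within the image. The map therefore sends $P|_b$ into $P|_{b^*}$ and $P'|_b$ into $P'|_{b^*}$.

Bridge burning has no effect along a simple path, so the map also sends ground edges to ground edges of the same dependency. Hence footprints that meet in any skeleton meet in $\sigma^*$. This can be tested by graph search in the ground graph of $\sigma^*$. ∎
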